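# How many outputs does feature learning need? The sharp price of adaptation for two-layer linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-output linear regression, a two-layer linear network is Bayes optimal when its first layer is built from the covariance of the true signals. We ask how much of this advantage survives when the first layer must be learned from $n$ examples with $m$ outputs. Our benchmark is the best learner that is told the input and signal covariances up to a common rotation. For Gaussian data of arbitrary dimension and covariance, we show that the smallest factor by which a single learner with $3n$ examples can approximate this benchmark, up to the parametric rate $\sigma^2/n$, is of order exactly

$$\sqrt{1+\frac{n}{m+\log n}}.$$

Adaptation therefore costs only a constant if and only if $m\gtrsim n$. In that regime the optimal risk has an explicit form: the Bayes-risk expression of Suzuki and Suzuki (2024), plus a term that no number of outputs removes. The optimal learner runs in polynomial time. Its main step minimizes their degrees-of-freedom criterion on two groups of principal components, with a different penalty for each.

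## 1 Introduction

When several outputs are predicted from the same inputs, the outputs carry information about which features matter. Suzuki and Suzuki (2024) studied this effect in a two-layer linear network. Let $\Sigma_x$ be the input covariance, $\Sigma_\beta$ the second moment of the signals across outputs, and $\sigma^2$ the noise variance. They observed that ridge regression on top of a first layer $W\propto\Sigma_\beta^{1/2}$ is the Bayes estimator. Under a decay condition they evaluated its risk, up to constants, as

$$U_n=\sum_i\min\{\sigma^2/n,\ \mu_i\},\qquad \mu_i=\mu_i\big(\Sigma_\beta^{1/2}\Sigma_x\Sigma_\beta^{1/2}\big),$$

where $\mu_i(\cdot)$ is the $i$-th largest eigenvalue. They also proposed a criterion $R(W)$ for selecting $W$ from data.

Given $\Sigma_\beta$, this expression does not involve $m$, although the outputs are the only source of information about $\Sigma_\beta$. Moreover, all outputs share one design matrix $X$, so even infinitely many of them reveal only $X\Sigma_\beta X^\top$. A learner thus faces two difficulties. It must locate the useful directions in the input space, and it must discover how the signals are aligned with the inputs. We separate the two by comparing with a learner that knows everything except the coordinates, and ask:

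*What risk can a learned first layer attain, and how many outputs does one learner need in order to attain it on every problem?*

### 1.1 Contributions

- We prove three lower bounds that hold on every instance for every rotation-invariant learner, however it is tuned and however nonlinearly it uses the labels (Theorem 1).
- We determine the price of adaptation up to absolute constants for every $m$, including the logarithm (Theorems 2 and 3). There is no condition on the dimension, the spectrum or the signal strength.
- For $m\ge n$ we give an explicit formula for the optimal risk (Corollary 1). Of the four separations from ridge regression in Suzuki and Suzuki (2024), the first can be realized from data. For $d\gg n$, the other three require prior knowledge of the coordinates.

### 1.2 Related work

**Instance-wise comparisons.** Tsigler and Bartlett (2023) characterized the risk of ridge regression by splitting the spectrum into a head and a tail, a device we also use. Kim et al. (2026) showed that tuned principal component regression matches every monotone spectral filter up to a constant. Lecoiu et al. (2026) and Lu et al. (2026) attain the best spectral filter in proportional asymptotics. These works treat one output and competitors that are linear in the labels, which excludes a first layer trained on the labels. Wu and Xu (2020) and Ayme and Loureiro (2025) studied optimal linear rules when the signal covariance is known.

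**Invariance.** Equivariant estimators lie in the span of the inputs (Warmuth and Vishwanathan, 2005; Dicker, 2012). Warmuth et al. (2024) proved lower bounds for invariant algorithms under rotationally symmetric inputs, and Ayme and Loureiro (2025) did so for invariant linear rules. Applying the Cramér–Rao inequality along an orthogonal orbit is an idea from Wahl (2021) on principal subspaces. Kim et al. (2026) also use a Cramér–Rao argument for filters. A competitor that knows the instance up to a symmetry appears in Orlitsky and Suresh (2015). Chakraborty and Maity (2026) study an adaptation ratio in transfer learning.

**Many outputs.** Bunea et al. (2011) and Giraud (2011) proved in-sample oracle inequalities for rank-penalized regression, and our Lemma 5 is of this kind. Tripuraneni et al. (2021) learn shared features when each task has its own inputs. Our learner also uses Nyström features (Williams and Seeger, 2001), thresholding in the empirical eigenbasis (Silin and Fan, 2022), and Gaussian noise splitting (Nemirovski, 2000). To our knowledge, neither the price of adaptation nor the optimal out-of-sample risk was previously known in the present setting.

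## 2 Problem settings and notations

**Multivariate linear regression.** We observe $X\in\mathbb R^{n\times d}$ and $Y=XB+\sigma E\in\mathbb R^{n\times m}$. The rows of $X$ are independent $\mathcal N(0,\Sigma_x)$ vectors with $\Sigma_x\succ0$, and $E$ is an independent standard Gaussian matrix. The noise level $\sigma>0$ is known. The instance $(\Sigma_x,B)$ is fixed and unknown, and $\Sigma_\beta=BB^\top/m$. A learner is a possibly randomized estimator $\hat B$, with risk

$$\mathcal L_n(\hat B;\Sigma_x,B)=\frac1m\,\mathbb E\|\Sigma_x^{1/2}(\hat B-B)\|_F^2.$$

**Benchmark.** We define

$$\mathcal L_n^*(\Sigma_x,B)=\inf_{\hat B}\ \sup_{Q\in O(d),\,G\in O(m)}\mathcal L_n(\hat B;Q\Sigma_xQ^\top,QBG).$$

Since $\Sigma_\beta$ determines $B$ up to $G$, this is the minimax risk when $(\Sigma_x,\Sigma_\beta)$ is known up to a common rotation. It is a lower bound for every learner whose risk is unchanged by rotations. Examples include ridge regression, reduced-rank regression, and gradient or Langevin dynamics on $R(W)$ from an isotropic Gaussian initialization, with any hyperparameters.

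**Span error.** Let $(\lambda_i,u_i)$ be the eigenpairs of $\Sigma_x$, with $\lambda_1\ge\dots\ge\lambda_d$. For $0<q<d$, let $\kappa_q$ be the unique solution of

$$\sum_i\min\{1,\lambda_i^2/\kappa_q\}=q,$$

and put $\kappa_q=0$ for $q\ge d$. For an integer $q<d$ we have $\kappa_q\ge\lambda_q^2$. With $\Theta=\Sigma_x^{1/2}B$, set

$$\Phi_q=\sum_i\min\{1,\kappa_q/\lambda_i^2\}\,u_iu_i^\top,\qquad F_q=\frac1m\|\Phi_q^{1/2}\Theta\|_F^2=\operatorname{Tr}(\Phi_q\Sigma_x\Sigma_\beta).$$

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $n$ always exceeds a sufficiently large absolute constant. We omit the instance from $\mathcal L_n$ and $\mathcal L_n^*$ when it is clear. For a matrix $M$, we write $M_i$ for a row, $M_S$ for the rows in $S$, $M^+$ for the pseudoinverse, and $\|M\|$ for the operator norm. The map $\mathcal H_\tau$ sets all singular values at most $\tau$ to zero. If $M$ has $m$ columns and singular values $s_a(M)$, we put

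$$\Psi_s(M)=\sum_a\min\{s_a(M)^2,s\}=\min_\Pi\big\{s\operatorname{rank}\Pi+\|M(I-\Pi)\|_F^2\big\},\tag{2.1}$$

where $\Pi$ ranges over orthogonal projectors on $\mathbb R^m$. Note that $\Psi_{cs}\le c\Psi_s$ for $c\ge1$.

## 3 Main results

### 3.1 Minimizers of the criterion

Let $K_W=XW^\top WX^\top$ and $M_W=K_W(K_W+n\lambda I)^{-1}$, where $W\in\mathbb R^{d\times d}$ and $\lambda>0$. The network with a ridge second layer has fitted values $M_WY$. The criterion of Suzuki and Suzuki (2024), with penalty $\sigma'^2>0$, equals

$$R(W)=\frac1{nm}\operatorname{Tr}\big(Y^\top(I-M_W)Y\big)+\frac{\sigma'^2}{n}\operatorname{Tr}M_W.$$

It is affine in $M_W$, so it can be minimized exactly.

**Proposition 1.** *(a) Restrict the rows of $W$ to a subspace $\mathcal V$, and let $\Pi$ project onto $X\mathcal V$. Almost surely, along every minimizing sequence of $R$, the fitted values converge to $\mathcal H_{\sqrt m\sigma'}(\Pi Y)$.*

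*(b) If $d>n$ and the fitted second layer at $W$ is nonzero, then the prediction error is unbounded on $\{W':R(W')=R(W)\}$.*

By (b), a small value of $R$ cannot certify a small risk simultaneously for all $W$, as Theorem 1 of Suzuki and Suzuki (2024) asserts. This objection does not concern their fixed layer $W\propto\Sigma_\beta^{1/2}$. It does mean that learned layers need a separate analysis.

### 3.2 Limits of a learned first layer

Let $P_n$ be the orthogonal projector onto the column space of $\Sigma_x^{1/2}X^\top$, and put $\bar F_n=\frac1m\mathbb E\|(I-P_n)\Theta\|_F^2$.

**Theorem 1.** *There is an absolute integer $C_0$ such that the following hold on every instance.*

*(a) If $m\ge2$, then $\mathcal L_n^*\ge U_n/16$.*

*(b) $\mathcal L_n^*\ge\bar F_n$, and $\frac12F_{C_0n}\le\bar F_n\le F_{n-1}$.*

*(c) For every $q>m$,*
$$\mathcal L_n^*\ge\frac{q-m}{2m(n+2q)}\,\Psi_{\sigma^2}\big(\Phi_q^{1/2}\Theta\big).$$

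Part (a) comes from the unknown orientation of the outputs, and part (b) from directions that the inputs never visit. Part (c) measures the error in locating the principal directions of $\Sigma_x$. Roughly, a fraction $q/n$ of the signal outside the first $q$ directions is lost even when the alignment is known.

### 3.3 The price of adaptation

Put

$$\bar m=m+\log n,\qquad \rho=\sqrt{1+n/\bar m},\qquad k=\min\{2n,\lceil2\sqrt{n\bar m}\rceil\}.$$

Our learner $\hat B^\circ$ uses $3n$ examples. Let $X_0$ contain the first $n$ inputs, and let $(X,Y)$ be the other $2n$ examples.

1. Let $\hat U\in O(2n)$ contain the eigenvectors of $XX^\top$, in decreasing order of eigenvalue. Form $V^\pm=\hat U^\top Y\pm\sigma E'$, where $E'$ is a fresh standard Gaussian matrix.
2. If $m\ge\log n$, let $S=\{1,\dots,k\}$. Otherwise let $S=\{i\le k:\|V_i^+\|^2>\frac{\sigma^2}{16}\log n\}$.
3. For each $I\in\{S,S^c\}$, set $\hat H_I=\mathcal H_{8\sigma\sqrt{|I|+m}}(V_I^-)$.
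4. Let $\hat B^\circ$ minimize $\|\hat U\hat H-XB'\|_F$ over matrices $B'$ whose columns lie in the row span of $X_0$.

By Proposition 1(a), Step 3 amounts to minimizing the criterion on each group of components, with penalty $\sigma'^2=64\sigma^2(1+|I|/m)$. Step 4 extends the fit to unseen inputs, which the criterion leaves undetermined.

**Theorem 2.** *On every instance,*

$$\mathcal L_{3n}(\hat B^\circ)\lesssim\rho\,\Big(\mathcal L_n^*+\frac{\sigma^2}n\Big),\tag{3.1}$$

$$\mathcal L_{3n}(\hat B^\circ)\lesssim F_{n-1}+\Big(1+\frac nm\Big)U_n+\frac{\sigma^2}n.\tag{3.2}$$

Some additive term is needed in (3.1), because $\mathcal L_n^*=0$ when $B=0$. For $m\ge2$, Theorem 1(a) absorbs it unless the zero predictor already has risk below $\sigma^2/n$.

The factor $\rho$ cannot be improved by any method, even with any constant multiple of the sample size.

**Theorem 3.** *For every $m\ge1$, $N\ge n$ and learner $\hat B$, there is an instance with $d\le n$ on which*

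$$\mathcal L_N(\hat B)\gtrsim\frac nN\,\rho\,\Big(\mathcal L_n^*+\frac{\sigma^2}n\Big).$$

Together, the two theorems give

$$\inf_{\hat B}\ \sup_{d,\Sigma_x,B}\ \frac{\mathcal L_{3n}(\hat B;\Sigma_x,B)}{\mathcal L_n^*(\Sigma_x,B)+\sigma^2/n}\ \asymp\ \sqrt{1+\frac n{m+\log n}}.$$

The square root comes from a balance. Learning features among the first $k$ components costs a factor $k/m$ over Theorem 1(a). Learning them among the remaining components costs a factor $n/k$ over Theorem 1(c). These agree at $k=\sqrt{nm}$.

The logarithm appears because the benchmark does not know the signs of the principal directions. It needs a logarithmic signal-to-noise ratio in a direction to recover that sign reliably.

**Corollary 1.** *If $m\ge n$, then on every instance*

$$\mathcal L_n^*\gtrsim U_n+F_{C_0n},\qquad \mathcal L_{3n}^*\lesssim U_n+F_{n-1}.$$

Thus, up to constant factors in risk and sample size, the optimal risk of feature learning is $U_n+F_n$. In the same sense, $U_n$ is attainable exactly when $F_n\lesssim U_n$. The hypothesis $m\ge n$ holds automatically when $d\ge n$ and $\Sigma_\beta$ is positive definite.

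## 4 Comparison with normal ridge regression

We revisit the four examples of Suzuki and Suzuki (2024). In each, $\sigma=1$, the two covariances share their eigenvectors, and $\Sigma_\beta$ has positive eigenvalues $\sigma_i^2$. In particular $m\ge d$. The bounds on $U_n$ below are theirs.

### 4.1 When the advantage can be learned

**Example 1.** Let $d\ge2n$ and $\sigma_i^2=ne^{-i}/\log n$. Let $\lambda_i=1$ for $i\le n$, and $\lambda_i=1/(i+1-n)$ otherwise. Then $U_n\lesssim(\log n)/n$.

The equation for $\kappa=\kappa_{2n-1}$ gives $2n-1\le n+2\kappa^{-1/2}$. Hence $F_{2n-1}\le\kappa\sum_i\sigma_i^2/\lambda_i\lesssim1/n$. By (3.2), our learner has risk $O((\log n)/n)$ with $6n$ examples.

Ridge regression with $6n$ examples and any fixed penalty has risk $\gtrsim1$. To see this, rotate the outputs so that all columns of $\Theta$ have the same norm, which is at least one. Then apply Theorem 1(c) to each column separately, with $m=1$, $q=n/2$ and $\Phi_q=I$.

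### 4.2 When it cannot

Take any sample size $N\asymp n$, put $q=C_0N$, and assume $d>q$. Theorem 1(b) gives $\mathcal L_N^*\ge F_q/2$.

**Example 2.** Let $\lambda_i=1/i$ and $\sigma_i^2=ie^{i-d}$, so $U_n\lesssim(\log n)/n$. Since $\kappa_q\ge\lambda_d^2$, we have $F_q\ge\lambda_d\sigma_d^2=1$.

**Example 3.** Let $d=n^3$, $\lambda_i=\max\{1/i,1/n\}$ and $\sigma_i^2=i^{-2}$, so $U_n\lesssim n^{-2/3}$. The flat tail forces $\kappa_q\ge(n-1/n)/q\gtrsim1$. The first coordinate alone gives $F_q\gtrsim1$.

**Example 4.** Let $\lambda_i=1/i$, with $\sigma_i^2=n^{3/2}$ for $i\le n^{2/3}$ and $\sigma_i^2=1/i$ otherwise, so $U_n\lesssim n^{-1/3}$. Since $\kappa_q\ge q^{-2}$, we have $F_q\ge\sum_{i\le n^{2/3}}n^{3/2}i/q^2\gtrsim n^{5/6}$.

In these three examples $U_n\to0$, but no rotation-invariant learner is consistent, whatever the number of outputs.

## 5 Conclusion and future work

A single learner matches the best rotation-invariant learner on every instance, up to constants and the parametric rate, precisely when $m\gtrsim n$. With fewer outputs the loss is of order $\sqrt{n/(m+\log n)}$. Our proofs use Gaussian data and a known noise level. We do not know whether the factor three in the sample size can be removed. It also remains open whether gradient training of a network attains the optimal ratio.

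## References

- A. Ayme and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.
- F. Bunea, Y. She and M. Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39.
- A. Chakraborty and S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- L. Dicker (2012). Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.
- C. Giraud (2011). Low rank multivariate regression. *Electron. J. Stat.* 5.
- N. Halko, P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- R. Lecoiu, D. Mukherjee and P. Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
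- T. Lu, G. Goodhill and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
- A. Nemirovski (2000). *Topics in Non-Parametric Statistics.* Saint-Flour lecture notes.
- A. Orlitsky and A. T. Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS.*
- I. Silin and J. Fan (2022). Canonical thresholding for nonsparse high-dimensional linear regression. *Ann. Statist.* 50.
- K. Suzuki and T. Suzuki (2024). Optimal criterion for feature learning of two-layer linear neural network in high dimensional interpolation regime. *ICLR.*
- N. Tripuraneni, C. Jin and M. Jordan (2021). Provable meta-learning of linear representations. *ICML.*
- A. Tsigler and P. Bartlett (2023). Benign overfitting in ridge regression. *JMLR* 24.
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- M. Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
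- M. Warmuth, W. Kotłowski, M. Jones and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
- M. Warmuth and S. V. N. Vishwanathan (2005). Leaving the span. *COLT.*
- C. Williams and M. Seeger (2001). Using the Nyström method to speed up kernel machines. *NeurIPS.*
- D. Wu and J. Xu (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS.*

## A Proof of Theorem 1

In Appendices A–C we rescale so that $\sigma=1$, and use coordinates in which $\Sigma_x=\Lambda$ is diagonal. The matrix $Z=X\Lambda^{-1/2}$ is standard Gaussian, and we write $\hat\Theta=\Lambda^{1/2}\hat B$. When $q<d$ is fixed, we write $\kappa=\kappa_q$, $\Phi=\Phi_q$ and

$$J=\kappa^{-1/2}\Lambda\Phi^{1/2}=\operatorname{diag}\big(\min\{1,\lambda_i/\sqrt\kappa\}\big).$$

Thus $\|J\|\le1$ and $\operatorname{Tr}J^2=q$. Let $h$ be the number of indices with $\lambda_i^2>\kappa$, and let $Z^{(h)}$ be the first $h$ columns of $Z$. Then $h<q$ and $\sum_{i>h}\lambda_i^2=(q-h)\kappa$.

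The proof uses Lemmas 1 and 2, given at the end of this section.

*Proof of (a).* Rotate the outputs so that $\Theta^\top\Theta=m\operatorname{diag}(\mu_1,\dots,\mu_m)$, padding with zeros if needed. In Lemma 2 take, for $a<b$,

$$A_{ab}=0,\qquad A'_{ab}=w_{ab}(e_ae_b^\top-e_be_a^\top),\qquad w_{ab}^{-2}=m\big(1+n(\mu_a+\mu_b)\big).$$

The left side of (A.2) is $nm\sum t_{ab}^2w_{ab}^2(\mu_a+\mu_b)\le\|t\|^2$. Since $w_{ab}^2\le1/m$, we may take $\omega=1$. With $\phi(x)=x/(1+nx)$, which is increasing,

$$\mathsf N(\Theta)^2=\sum_{a<b}\phi(\mu_a+\mu_b)\ge\frac{m-1}2\sum_a\phi(\mu_a)\ge\frac{m-1}4U_n.$$

Hence $\mathcal L_n^*\ge(m-1)U_n/(8m)\ge U_n/16$.

*Proof of (b).* By Lemma 1 we may assume that the columns of $\hat\Theta$ lie in the column space of $\Lambda Z^\top$. This gives $\mathcal L_n^*\ge\bar F_n$.

Next let $q=C_0n$. We may assume $q<d$, since otherwise $F_q=0$. For $C_0$ large, (E.1) gives

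$$ZJ^2Z^\top\succeq4nI\quad\text{with probability at least }1-e^{-n}.\tag{A.1}$$

Let $K=\Phi^{1/2}\Theta$, and let $P'$ project onto the column space of $JZ^\top$. The columns of $\Phi^{1/2}P_n\Theta$ lie in that space, so

$$\|(I-P_n)\Theta\|_F^2\ge\|K-\Phi^{1/2}P_n\Theta\|_F^2\ge\|K\|_F^2-\|P'K\|_F^2.$$

On the event (A.1), $\|P'K\|_F^2\le\|ZJK\|_F^2/(4n)$. Thus $\mathbb E\|P'K\|_F^2\le(\frac14+e^{-n})\|K\|_F^2$, and $\bar F_n\ge F_q/2$.

For the upper bound we adapt the range-finder argument of Halko et al. (2011). If $d\le n$, then $P_n=I$. Otherwise take $q=n-1$. Changing the signs of columns of $Z$ shows that $\mathbb E(I-P_n)$ is diagonal, and its entries are at most one.

For $i\le h$, put $\alpha=(Z^{(h)\top})^+e_i/\lambda_i$. The inverse Wishart mean gives $\mathbb E\|\alpha\|^2=\lambda_i^{-2}/(n-h-1)$. The vector $\Lambda Z^\top\alpha-e_i$ vanishes on the first $h$ coordinates, so

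$$\mathbb E(I-P_n)_{ii}\le\mathbb E\|\Lambda Z^\top\alpha-e_i\|^2=\mathbb E\|\alpha\|^2\sum_{j>h}\lambda_j^2=\kappa/\lambda_i^2.$$

Therefore $\mathbb E(I-P_n)\preceq\Phi_{n-1}$.

*Proof of (c).* We may assume $q<d$. Let $\nu_a$ be the nonzero squared singular values of $K=\Phi^{1/2}\Theta$, with left singular vectors $f_a$. There are at most $m$ of them. Complete them to an orthonormal basis of $\mathbb R^d$ by vectors $g_l$. In Lemma 2 take $A'_{la}=0$ and

$$\tilde A_{la}=w_aJ(g_lf_a^\top-f_ag_l^\top)\Phi^{1/2},\qquad w_a^{-2}=n(1+\nu_a).$$

This choice is allowed: for any skew-symmetric $A_0$, the matrix

$$\Lambda^{-1/2}(JA_0\Phi^{1/2})\Lambda^{1/2}=\kappa^{-1/2}(\Lambda\Phi)^{1/2}A_0(\Lambda\Phi)^{1/2}$$

is skew-symmetric.

A linear combination has the form $\tilde A=JA_0\Phi^{1/2}$, where $\|A_0\|_F^2=2\sum t_{la}^2w_a^2$ and $\|A_0K\|_F^2=\sum t_{la}^2w_a^2\nu_a$. The $(i,j)$ entry of $\tilde A+\tilde A^\top$ is

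$$(A_0)_{ij}\big(J_{ii}\Phi_{jj}^{1/2}-J_{jj}\Phi_{ii}^{1/2}\big),$$

and the last factor lies in $[-1,1]$. Also $\|\tilde A\Theta\|_F\le\|A_0K\|_F$. The left side of (A.2) is therefore at most $n\sum t_{la}^2w_a^2(1+\nu_a)=\|t\|^2$.

For any $M$,

$$\mathsf N(M)^2\le\frac2n\sum_{l,a}\Big(\|Jg_l\|^2\|f_a^\top\Phi^{1/2}M\|^2+\|Jf_a\|^2\|g_l^\top\Phi^{1/2}M\|^2\Big)\le\frac{2q}n\|M\|_F^2.$$

Finally, $\sum_l\|Jg_l\|^2\ge q-m$, so

$$\mathsf N(\Theta)^2=\sum_{l,a}w_a^2\nu_a\|Jg_l\|^2\ge\frac{q-m}{2n}\Psi_1(K).$$

Lemma 2 with $\omega=2q/n$ gives the claim. ∎

Call $\hat B$ *equivariant* if $\hat B(OXQ^\top,OYG)=Q\hat B(X,Y)G$ for all orthogonal $O,Q,G$.

**Lemma 1.** *$\mathcal L_n^*$ is the infimum of the risk over equivariant estimators. The columns of such an estimator lie in the row span of $X$. If $\hat u_i,\hat v_i$ are left and right singular vectors for a positive singular value of $X$, then $\hat v_i^\top\hat B$ changes sign when $Y$ is replaced by $(I-2\hat u_i\hat u_i^\top)Y$.*

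*Proof.* An equivariant estimator has constant risk on the orbit. Conversely, given $\hat B$ with finite worst-case risk, average $Q^\top\hat B(OXQ^\top,OYG)G^\top$ over Haar matrices $O,Q,G$ and any internal randomness. Use zero on the invariant null set where the average does not converge absolutely. The result is equivariant. The transformed data follow the instance $(Q\Sigma_xQ^\top,QBG)$, so by Jensen's inequality the new risk is at most the worst-case risk of $\hat B$.

For the second claim, let $Q$ fix the row span of $X$ and negate its orthogonal complement. For the third, take $O=I-2\hat u_i\hat u_i^\top$ and $Q=I-2\hat v_i\hat v_i^\top$, which satisfy $OXQ^\top=X$. ∎

**Lemma 2.** *Let $(A_j,A_j')$ be finitely many pairs of skew-symmetric matrices of sizes $d$ and $m$. Put $\tilde A_j=\Lambda^{1/2}A_j\Lambda^{-1/2}$ and*
$$\mathsf N(M)^2=\sum_j\|\tilde A_jM+MA_j'\|_F^2.$$
*Suppose that $\mathsf N(M)^2\le\omega\|M\|_F^2$ for all $M$, and that every combination $(\tilde A,A')=\sum_jt_j(\tilde A_j,A_j')$ satisfies*

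$$\frac n2\|\tilde A+\tilde A^\top\|_F^2+n\|\tilde A\Theta+\Theta A'\|_F^2\le\|t\|^2.\tag{A.2}$$

*Then $m\mathcal L_n^*\ge\mathsf N(\Theta)^2/(1+\omega)$.*

*Proof.* Consider the paths of instances $s\mapsto(e^{sA_j}\Lambda e^{-sA_j},\,e^{sA_j}Be^{sA_j'})$. The data are nondegenerate Gaussian with smoothly varying covariance, so each likelihood ratio is differentiable in $L^2$ at $s=0$. Call its derivative $\ell_j$. The left side of (A.2) is the Fisher information $\mathbb E(\sum t_j\ell_j)^2$, with the first term coming from $X$ and the second from $Y$ given $X$.

Let $\hat B$ be equivariant with finite risk, and put $M=\mathbb E\hat\Theta$. Along the $j$-th path, $\mathbb E_s\hat B=e^{sA_j}(\mathbb E_0\hat B)e^{sA_j'}$. Differentiating gives

$$\mathbb E[(\hat\Theta-M)\ell_j]=\tilde A_jM+MA_j'.$$

The Gram matrix of the $\ell_j$ is at most $I$, so Bessel's inequality, applied to each entry, gives $\mathbb E\|\hat\Theta-M\|_F^2\ge\mathsf N(M)^2$. Since $\mathsf N$ is a seminorm,

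$$\mathsf N(\Theta)^2\le\big(\mathsf N(M)+\sqrt\omega\|M-\Theta\|_F\big)^2\le(1+\omega)\big(\mathsf N(M)^2+\|M-\Theta\|_F^2\big).$$

The last bracket is at most $\mathbb E\|\hat\Theta-\Theta\|_F^2$. ∎

## B Proofs of Theorem 2 and Corollary 1

In this section $X$ has $N=2n$ rows, and $H=\hat U^\top XB=\hat U^\top Z\Theta$. Lemmas 3 and 4 are given at the end of the section.

*Proof of Theorem 2.* **Reduction to denoising.** Given $X$, the matrices $V^+$ and $V^-$ are independent, with mean $H$ and independent entries of variance two. Lemma 5 gives

$$\mathbb E\big[\|\hat H-H\|_F^2\mid X,V^+\big]\lesssim D:=1+\Psi_{|S|+m}(H)+\Psi_{N+m}(H_{S^c}).$$

Since $H$ has rank at most $\min\{N,m\}$, we always have $D\lesssim Nm$.

Let the columns of $\Omega$ be an orthonormal basis of the column space of $\Lambda^{1/2}X_0^\top$. There are $p\le n$ of them. Put $P=\Omega\Omega^\top$. Step 4 gives $\hat\Theta=\Omega(Z\Omega)^+\hat U\hat H$, and hence

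$$\hat\Theta-\Theta=\Omega(Z\Omega)^+\hat U(\hat H-H)+\Omega(Z\Omega)^+Z(I-P)\Theta-(I-P)\Theta.$$

Given $X_0$, the matrix $Z\Omega$ is standard Gaussian and independent of $Z(I-P)$. Also $\mathbb E\|(Z\Omega)^+\|_F^2=p/(N-p-1)\le2$. The last two terms therefore have total mean square at most $3m\bar F_n$.

For the first term, split according to whether $\|(Z\Omega)^+\|\le4e/\sqrt N$. By (E.2) and $D\lesssim Nm$, its mean square is $\lesssim\mathbb ED/N+m2^{-N/2}$. Thus

$$\mathcal L_{3n}(\hat B^\circ)\lesssim\bar F_n+\frac{\mathbb ED}{Nm}+\frac1n.\tag{B.1}$$

Fixing $\Pi$ in (2.1) before taking expectations shows that, for any event $\mathcal E$ and any random $s\ge0$,

$$\mathbb E[1_{\mathcal E}\Psi_s(H)]\le\Psi_{\mathbb E[1_{\mathcal E}s]}(\sqrt N\Theta).\tag{B.2}$$

Since $\Psi_m(\sqrt N\Theta)=NmU_N$, we obtain

$$\mathbb ED\lesssim1+(1+N/m)NmU_N.\tag{B.3}$$

Together with (B.1) and Theorem 1(b), this proves (3.2).

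**Comparison with the benchmark.** Put $b=Nm\mathcal L_N^*+m$. We have $\bar F_n\le\mathcal L_n^*$ and $\mathcal L_N^*\le\mathcal L_n^*$. By (B.1), inequality (3.1) follows once we show

$$\mathbb ED\lesssim\rho b.\tag{B.4}$$

Theorem 1(a) and (c), at sample size $N$, give

$$\Psi_m(\sqrt N\Theta)\lesssim\min\{b,m^2\},\qquad \Psi_1(\Phi_q^{1/2}\Theta)\le\frac{12b}q\quad(2m\le q\le N).\tag{B.5}$$

The bound by $m^2$ is immediate from the definition, and it also covers $m=1$.

If $\bar m>n/16$, then $m\gtrsim n$, and (B.3) and (B.5) prove (B.4). Assume from now on that $\bar m\le n/16$. Then $2m\le k\le n$ and $\rho\asymp n/k$.

We will use Lemma 3 at no more than two deterministic values of $q$, and Lemma 4 once. Let $\mathcal E$ be the intersection of their events. Its complement contributes $\lesssim Nme^{-cN}\lesssim b$ to $\mathbb ED$.

**The block $S^c$.** For each fixed $\Pi$,

$$\Psi_{N+m}(H_{S^c})\le(N+m)\operatorname{rank}\Pi+\|H_{>k}(I-\Pi)\|_F^2+\sum_{i\le k,\ i\notin S}\|H_i\|^2.$$

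Apply Lemma 3 to $\Theta(I-\Pi)$ and then minimize over $\Pi$. On $\mathcal E$, the first two terms have expectation

$$\lesssim N\Psi_1(\Phi_k^{1/2}\Theta)\lesssim Nb/k\lesssim\rho b.$$

The last sum is empty unless $m<\log n$. In that case $\rho\asymp\sqrt{n/\log n}$ and $k\asymp\rho\log n$. By Lemma 4, rows with $\|H_i\|^2\le\frac14\log n$ contribute $\lesssim n^{1/4}b\lesssim\rho b$.

A larger row is omitted only if the noise of $V_i^+$ in the direction of $H_i$ is below $-\|H_i\|/2$. This has conditional probability at most $e^{-\|H_i\|^2/16}$. Such rows contribute at most

$$k\sup_{x>(\log n)/4}xe^{-x/16}\lesssim kn^{-1/128}\lesssim\rho.$$

**The block $S$.** If $m\ge10^{-3}\log n$, then $|S|\le k\lesssim\rho m$. Now (B.2) and (B.5) give $\mathbb E\Psi_{|S|+m}(H)\lesssim\rho b$.

Suppose $m<10^{-3}\log n$. Since $\Psi_{|S|+m}(H)\le m(k+m)\lesssim\rho\log^2n$, we may assume $b\le\log^2n$. Put $q=\lceil\rho\sqrt b\rceil$. For large $n$ we have $2m\le q\le n$ and $12b/q<1$. No singular value is then truncated in the second part of (B.5), so $\|\Phi_q^{1/2}\Theta\|_F^2\le12b/q$.

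A row with $\|H_i\|^2\le\frac1{64}\log n$ is selected with probability at most

$$\Pr\big(\chi_m^2>\tfrac1{128}\log n\big)\le2^{m/2}n^{-1/512}\le n^{-1/1000}.$$

The number of other rows is at most $q+64\|H_{>q}\|_F^2/\log n$. Lemma 3 therefore gives

$$\mathbb E[1_{\mathcal E}|S|]\lesssim kn^{-1/1000}+q+\frac{Nb}{q\log n}\lesssim\rho\sqrt b.$$

Using (B.2), (B.5) and $\min\{b,m^2\}\le m\sqrt b$, we conclude that

$$\mathbb E[1_{\mathcal E}\Psi_{|S|+m}(H)]\lesssim\Big(1+\frac{\rho\sqrt b}m\Big)\min\{b,m^2\}\lesssim\rho b.$$

This proves (B.4). ∎

*Proof of Corollary 1.* The lower bound is Theorem 1(a) and (b). If $\mu_1\le1/n$, the zero estimator has risk $U_n$ on the whole orbit. Otherwise $U_n\ge1/n$, and we apply (3.2), whose right side is constant on the orbit. ∎

The two remaining lemmas use a common decomposition. For $q<d$ and $q\le C_0N$, put $\gamma=\sqrt\kappa\operatorname{Tr}J$ and $\Delta=\sqrt\kappa ZJZ^\top-\gamma I$. By (E.1), with probability at least $1-e^{-N}$,

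$$XX^\top-\gamma I=Z(I-\Phi^{1/2})\Lambda Z^\top+\Delta,\qquad\|\Delta\|\lesssim N\sqrt\kappa.\tag{B.6}$$

The matrix $I-\Phi^{1/2}$ is supported on the first $h<q$ coordinates. Call an event *typical* if it depends only on $X$ and has probability at least $1-Ce^{-cN}$, for absolute constants $C,c>0$.

**Lemma 3.** *For each integer $1\le q\le N/2$ there is a typical event $\mathcal E$ such that every fixed matrix $M$ satisfies*
$$\mathbb E\big[1_{\mathcal E}\|(\hat U^\top ZM)_{>q}\|_F^2\big]\lesssim N\|\Phi_q^{1/2}M\|_F^2.$$

*Proof.* If $q\ge d$, the left side is zero. Otherwise let $\mathcal E$ be the event that (B.6) holds and $\|(Z^{(h)})^+\|\le4e/\sqrt N$. Let $\hat U_\perp$ consist of the last $N-q$ columns of $\hat U$.

The first term on the right of (B.6) is positive semidefinite with rank below $q$. Weyl's inequality thus gives $\|\hat U_\perp^\top(XX^\top-\gamma I)\|\le\|\Delta\|$, and so

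$$\|\hat U_\perp^\top Z(I-\Phi^{1/2})\Lambda Z^\top\|\le2\|\Delta\|.$$

Multiplying on the right by $(Z^{(h)\top})^+$ yields $\|\hat U_\perp^\top Z(I-\Phi^{1/2})\Lambda\|\lesssim\sqrt{N\kappa}$. On the first $h$ coordinates, $\Lambda\Phi^{1/2}=\sqrt\kappa I$. Hence

$$\|\hat U_\perp^\top Z(I-\Phi^{1/2})M\|_F\lesssim\sqrt N\|\Phi^{1/2}M\|_F.$$

The remaining part is controlled by $\mathbb E\|Z\Phi^{1/2}M\|_F^2=N\|\Phi^{1/2}M\|_F^2$. ∎

**Lemma 4.** *There is a typical event $\mathcal E$ such that*
$$\mathbb E\Big[1_{\mathcal E}\sum_i\|H_i\|^2e^{-\|H_i\|^2}\Big]\lesssim Nm\mathcal L_N^*.$$

*Proof.* We turn an arbitrary equivariant $\hat B$ into an estimator of $H$. Take $q=C_0N$, with $\Phi=0$, $\gamma=0$ and $\Delta=0$ if $q\ge d$. Let $\mathcal E$ be the event that (B.6) holds, that $\|Z(I-\Phi^{1/2})\|\lesssim\sqrt N$, and, if $q<d$, that $ZJ^2Z^\top\succeq4NI$. It is typical by (E.1) and (A.1), since $I-\Phi^{1/2}$ has rank at most $q$.

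By Lemma 1, $\hat B=X^\top\alpha$ with $\alpha=(X^\top)^+\hat B$, so $\hat\Theta=\Lambda Z^\top\alpha$. Set $\tilde H=\hat U^\top(XX^\top-\gamma I)\alpha$. Then

$$\hat U(\tilde H-H)=Z(I-\Phi^{1/2})(\hat\Theta-\Theta)+\Delta\alpha-Z\Phi^{1/2}\Theta.$$

On $\mathcal E$, when $q<d$,

$$\|\Delta\alpha\|_F\lesssim\sqrt{N\kappa}\,\|JZ^\top\alpha\|_F=\sqrt N\|\Phi^{1/2}\hat\Theta\|_F\le\sqrt N\big(\|\hat\Theta-\Theta\|_F+\|\Phi^{1/2}\Theta\|_F\big).$$

Theorem 1(b) gives $\|\Phi^{1/2}\Theta\|_F^2\le2m\mathcal L_N^*$. Consequently

$$\mathbb E\big[1_{\mathcal E}\|\tilde H-H\|_F^2\big]\lesssim Nm\mathcal L_N(\hat B).\tag{B.7}$$

Now condition on $X$, and fix $i\le\operatorname{rank}X$. The other rows of $H$ vanish. The row $\tilde H_i$ is a multiple of $\hat v_i^\top\hat B$, with a coefficient that does not depend on $Y$. By Lemma 1, it is odd in the $i$-th row of $\hat U^\top Y$.

Let $p_+$ be the conditional density of $\hat U^\top Y$, and let $p_-$ be this density with $H_i$ negated. Oddness gives

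$$\begin{aligned}
\mathbb E[\|\tilde H_i-H_i\|^2\mid X]&=\frac12\int\|\tilde H_i-H_i\|^2p_++\frac12\int\|\tilde H_i+H_i\|^2p_-\\
&\ge\|H_i\|^2\int\min\{p_+,p_-\}.
\end{aligned}$$

The last integral is at least $\frac12(\int\sqrt{p_+p_-})^2=\frac12e^{-\|H_i\|^2}$. Sum over $i$, use (B.7), and take the infimum over $\hat B$. ∎

## C Proof of Theorem 3

We use Assouad's lemma in the following form. Suppose $r$ entries of $\Theta$ each range freely over two values at distance $N^{-1/2}$. Neighboring instances have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Every learner then has

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\frac r{16N}\tag{C.1}$$

on some member of the family.

If $\bar m>n/36$, then $\rho\asymp1$. Take $d=1$ and $r=m$. Least squares gives $\mathcal L_n^*\le1/(n-2)$, and (C.1) proves the claim. Assume from now on that $\bar m\le n/36$.

**The instances.** Put

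$$s=\lceil m\sqrt{n/\bar m}\rceil,\qquad d=m+s,\qquad\zeta=4\sqrt{\bar m/n}.$$

Then $d\le3m\sqrt{n/\bar m}\le n/2$. Let $\Lambda=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2d})$.

Let $p_1=(1,\dots,1)/\sqrt m$ and $p_i=e_i^\top$ for $2\le i\le m$. These unit row vectors form a basis of $\mathbb R^m$, and $\langle p_i,p_1\rangle>0$. For $i\le m$, set $\Theta_i=t^{m+1-i}p_i$. These rows will reveal the orientation of the outputs.

Each entry of the other $s$ rows takes one of the values $\zeta/\sqrt m$ and $\zeta/\sqrt m+N^{-1/2}$. Thus

$$\langle\Theta_i,p_1\rangle\ge\zeta,\qquad\|\Theta_i\|\le2\zeta\qquad(i>m).$$

For any $\varepsilon$ and $t$, (C.1) gives a member of this finite family with $\mathcal L_N(\hat B)\ge s/(16N)$. Since $s/m\gtrsim\rho$, it suffices to choose $\varepsilon$ and $t$ so that every member satisfies $\mathcal L_n^*\lesssim m/n$.

**An estimator for a known orbit.** Fix a member $\Theta$. Let $\hat U\in\mathbb R^{n\times d}$ contain the ordered left singular vectors of $X$. Put $V=\hat U^\top Y$ and $\delta_i=\operatorname{sign}\langle V_i,V_1\rangle$. Define $\hat G\in\mathbb R^{m\times m}$ by $p_i\hat G=\delta_iV_i/\|V_i\|$ for $i\le m$, and set

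$$\hat H_i=\begin{cases}V_i,&i\le m,\\ \delta_i\sqrt n\,\Theta_i\hat G,&i>m,\end{cases}\qquad\tilde B=X^+\hat U\hat H.$$

Negating a column $i\ge2$ of $\hat U$ negates $\hat H_i$ and no other row. Negating the first column negates $V_1$, $\hat G$ and every $\delta_i$ with $i\ge2$, so it changes only $\hat H_1$. Hence $\tilde B$ does not depend on the choice of signs.

The singular values are almost surely distinct, so $\tilde B$ is equivariant outside a null set. It is therefore enough to bound its risk at the given instance. With $H=\hat U^\top Z\Theta$,

$$m\mathcal L_n(\tilde B)\le\mathbb E\big[\|Z^+\|^2\|\hat H-H\|_F^2\big].\tag{C.2}$$

**Two limits.** Write $Z=U_0T$, where $U_0$ has orthonormal columns and $T$ is upper triangular with positive diagonal. Then $T_{ii}^2\sim\chi^2_{n-i+1}$, and the entries above the diagonal are independent standard Gaussians.

First let $\varepsilon\to0$. Write $XX^\top=\sum_j\varepsilon^{2j}z_jz_j^\top$, where $z_j$ are the columns of $Z$. The sum of the first $i$ terms has least nonzero eigenvalue at least $\varepsilon^{2i}\|Z^+\|^{-2}$. The remainder has norm at most $\varepsilon^{2i+2}\|Z\|^2$. By the Davis–Kahan theorem, the leading $i$-dimensional eigenspace converges to the span of $z_1,\dots,z_i$.

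With suitable signs, therefore, $\hat U\to U_0$. In the limit $H=T\Theta$ and $V=H+\Xi$, where $\Xi$ is standard Gaussian.

Now let $t\to\infty$. For $i\le m$ we have $V_i=T_{ii}t^{m+1-i}p_i+O(t^{m-i})$, so $\hat G\to I$. For $i>m$, the rows $H_i$ and $V_i$ do not depend on $t$, and $\delta_i\to\eta_i:=\operatorname{sign}\langle V_i,p_1\rangle$ almost surely.

Dominated convergence applies to (C.2) in both limits. Indeed, $\mathbb E\|Z^+\|^4\lesssim n^{-2}$ by (E.2), and the errors in the first $m$ rows are at most $\|E\|_F$. The other rows of $\hat H$ are bounded uniformly in $\varepsilon$ and $t$. The corresponding rows of $H$ are bounded by $\|Z\Theta\|_F$ in the first limit and are constant in the second.

By Cauchy–Schwarz, the iterated limit of the right side of (C.2) is at most a constant times

$$\frac1n\Big(m^2+\sum_{i>m}\big(\mathbb E\|\eta_i\sqrt n\Theta_i-H_i\|^4\big)^{1/2}\Big).\tag{C.3}$$

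**The remaining rows.** For $i>m$, put

$$r_i=H_i-\sqrt n\Theta_i=(T_{ii}-\sqrt n)\Theta_i+\sum_{j>i}T_{ij}\Theta_j.$$

The $L^4$ norm of $T_{ii}-\sqrt n$ is $\lesssim1+d/\sqrt n\lesssim\sqrt d$. The sum is Gaussian with mean square at most $4d\zeta^2$. Hence $(\mathbb E\|r_i\|^4)^{1/2}\lesssim d\zeta^2$.

If $\eta_i=-1$, then either $\|r_i\|\ge\sqrt n\zeta/2$, or the event $\mathcal A_i=\{\langle\Xi_i,p_1\rangle\le-2\sqrt{\bar m}\}$ occurs. This event has probability at most $e^{-2\bar m}\le n^{-2}$, and

$$\|\eta_i\sqrt n\Theta_i-H_i\|\le9\|r_i\|+4\sqrt n\zeta\,1_{\mathcal A_i}.$$

Each summand in (C.3) is therefore $\lesssim d\zeta^2$. Since $sd\zeta^2\lesssim m^2$, the expression (C.3) is $\lesssim m^2/n$.

The family is finite. We may thus choose $t$ large, and then $\varepsilon$ small, so that $\mathcal L_n^*\lesssim m/n$ for all its members. ∎

## D Proof of Proposition 1

(a) The matrix $K_W$ ranges over all positive semidefinite matrices with range in $X\mathcal V$. The closure of the set of smoothers $M_W$ is therefore $\{M:0\preceq M\preceq\Pi\}$. On this compact set, minimizing $R$ means maximizing

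$$\operatorname{Tr}\big(M(\Pi YY^\top\Pi-m\sigma'^2\Pi)\big).$$

Almost surely no singular value of $\Pi Y$ equals $\sqrt m\sigma'$. The unique maximizer is then the projector onto the left singular vectors above that level. By compactness, the smoothers of every minimizing sequence converge to it.

(b) Let $a\ne0$ be a fitted second-layer vector, and take $v\ne0$ with $Xv=0$. Replacing $W$ by $W+tav^\top$ leaves $XW^\top$ unchanged, and hence also $R$ and the second layer. The corresponding predictor $W^\top a$ moves by $t\|a\|^2v$. Since $\Sigma_x\succ0$, its error diverges as $t\to\infty$. ∎

## E Auxiliary lemmas

We use three standard facts about a standard Gaussian matrix $Z\in\mathbb R^{N\times p}$.

First, for a fixed symmetric $A$, with probability at least $1-e^{-N}$,

$$\|ZAZ^\top-(\operatorname{Tr}A)I\|\lesssim\sqrt N\|A\|_F+N\|A\|.\tag{E.1}$$

This is the Hanson–Wright inequality applied over a $1/4$-net of the unit sphere (Vershynin, 2018).

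Second, for $N\ge8$, $p\le N/2$ and $t\ge1$, Proposition 10.4 of Halko et al. (2011) gives

$$\Pr\big(\|Z^+\|>2et/\sqrt N\big)\le t^{-N/2}.\tag{E.2}$$

Third, Gordon's bound and Gaussian concentration give

$$\Pr\big(\|Z\|>2(\sqrt N+\sqrt p)\big)\le e^{-(N+p)/2}.\tag{E.3}$$

**Lemma 5** (cf. Bunea et al., 2011). *Let $V=M+\Xi\in\mathbb R^{p\times m}$, where $M$ is fixed and $\Xi$ has independent $\mathcal N(0,2)$ entries. For $\tau=8\sqrt{p+m}$,*
$$\mathbb E\|\mathcal H_\tau(V)-M\|_F^2\lesssim\Psi_{p+m}(M)+1.$$

*Proof.* The matrix $\hat M=\mathcal H_\tau(V)$ minimizes $\|V-L\|_F^2+\tau^2\operatorname{rank}L$. Let $\hat r$ be its rank. For any $L$ of rank $r$,

$$\|\hat M-M\|_F^2+\tau^2\hat r\le\|L-M\|_F^2+\tau^2r+2\langle\Xi,\hat M-L\rangle.$$

If $\|\Xi\|\le\tau/2$, the last term is at most

$$\tau\sqrt{r+\hat r}\,\|\hat M-L\|_F\le\tau^2(r+\hat r)+\tfrac12\|\hat M-M\|_F^2+\tfrac12\|L-M\|_F^2.$$

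Minimizing over $L$ gives $\|\hat M-M\|_F^2\le4\Psi_{\tau^2}(M)\le256\,\Psi_{p+m}(M)$.

By (E.3), the event $\|\Xi\|>\tau/2$ has probability at most $e^{-(p+m)/2}$. On it we use the bound $\|\hat M-M\|_F^2\le2\tau^2\min\{p,m\}+2\|\Xi\|_F^2$. By Cauchy–Schwarz, this event contributes $\lesssim pm\,e^{-(p+m)/4}\lesssim1$. ∎
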